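# Optimal Error Exponents for Best-Arm Identification under Global Environment Shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget best-arm identification when announced changes of environment add an arbitrary unknown shift to the means of all arms. With $K$ arms, $T$ samples, $J$ environments, gap $\Delta$ and noise variance $\sigma^2$, write the optimal error probability as $\exp\{-(\gamma+o(1))(T-J)\Delta^2/2\sigma^2\}$. For short environments and the slippage configuration, we show that $\gamma=\frac1{K-1}\big(1-\frac1{\kappa(K-1)}\big)$, where $\kappa$ is an explicit function of the distribution of the lengths. For three arms and rare changes, the minimax value is exactly $125/576$. This is strictly smaller than the stationary value, so a bounded number of announced shifts can waste a constant fraction of the budget. For every pattern of changes, $1/(K+2)\le\gamma\le1/(K-1)$. With many arms, a change therefore costs one sample to first order, and adaptive sampling has at least twice the exponent of round-robin.

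## 1 Introduction

In fixed-budget best-arm identification (BAI), an agent samples $K$ arms $T$ times in total and then recommends one. Its performance is the probability of incorrect selection (PICS). In pricing and advertising experiments, outside events often move the rewards of all arms together.

Srisawad, Branke and Tran-Thanh [1] model this by giving arm $i$ the mean $\mu_i+s_j$ in environment $j$. The agent is told when the environment changes, but never sees $s_j$. They ask whether an efficient policy can beat round-robin sampling in this model. They give a consistency result for ordinary least squares (OLS) and an adaptive policy, LinLUCB, that does well in simulations. Their simulations also suggest that shifts cost little when environments are long.

It remained unknown how much adaptivity can gain and how much the shifts cost. The model has two difficulties of its own. The agent must plan comparisons without knowing when the environment will end. It also cannot use an old sample as a baseline for a new one.

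**Our contribution and organisation:** We answer both questions in terms of the optimal exponent of PICS over all adaptive policies.

- Theorem 1 gives the exact exponent for short environments in the slippage configuration. It includes selection from Gaussian pairwise comparisons. For a fixed distribution of lengths, the same formula holds over all configurations with gap at least $\Delta$, up to a relative error $O(K^{-2})$.
- Theorem 2 gives the exact minimax exponent for three arms under rare changes, and proves that it is strictly below the stationary one.
- Theorem 3 determines the exponent for every pattern of changes, up to the factor $(K+2)/(K-1)$.

Section 2 sets up the problem and a general bound on all policies. Sections 3 and 4 construct the selection and allocation policies, and Section 5 states the theorems. All proofs are in the Supplementary Materials.

**Notation:** We write $[K]=\{1,\dots,K\}$, $e_i$ for the standard basis, $\mathbf 1$ for the all-ones vector, $|x|$ for the Euclidean norm, and $\|x\|_L^2=x^\top Lx$. The sorted coordinates of $c$ are $c_{(1)}\le c_{(2)}\le\cdots$. The uniform distribution on $S$ is $u_S$. For a probability vector $w$, put $C(w)=\operatorname{diag}(w)-ww^\top$, so that $\|x\|^2_{C(w)}$ is the variance of $x_I$ when $I\sim w$. For a probability vector $p$ and any $q\in\mathbb R^K$,

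$$\sum_ip_i\|e_i-q\|_L^2=\operatorname{tr}(LC(p))+\|p-q\|_L^2.\tag{1}$$

## 2 Problem Formulation & Related Work

### 2.1 BAI with Global Environment Shifts

A *pattern* divides the $T$ steps into environments of lengths $m_1,\dots,m_J\ge2$. The last may be cut short by the budget. The pattern is fixed in advance and may depend on $T$. We put $N=T-J$ and $m_{\max}=\max_jm_j$.

Pulling arm $i$ in environment $j$ returns $\mu_i+s_j+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,\sigma^2)$. Each change is announced when it occurs. Let $\mathrm{PICS}_T(\mu)$ be the supremum of the error probability over $s\in\mathbb R^J$.

For a known $\Delta>0$, we consider two families of instances. In each, $\Theta_i$ is the set of instances whose best arm is $i$.

- The *slippage configuration* (SC) has $\Theta_i=\{\Delta e_i\}$. It is one of the two test configurations in [1].
- The *indifference-zone* family (IZ) of Bechhofer [2] has $\Theta_i=\{\mu:\mu_i\ge\mu_k+\Delta\text{ for all }k\ne i\}$.

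The *rate* of a policy on a family is

$$\inf_{\mu\in\bigcup_i\Theta_i}\ \liminf_{T\to\infty}\ \frac{2\sigma^2}{N\Delta^2}\log\frac1{\mathrm{PICS}_T(\mu)}.$$

The suprema of the rate over policies are $\gamma_{\rm IZ}\le\gamma_{\rm SC}$. Our upper bounds hold even if the agent knows the whole pattern in advance. Our policies do not need that knowledge. From now on we rescale so that $\Delta=1$, and we take $\sigma=1$ to lighten the formulas. Supplementary Materials A explains how $\sigma$ is restored.

### 2.2 Related Work

**BAI in a stationary setting:** Glynn and Juneja [3] found the exponent of static allocations. Audibert, Bubeck and Munos [4] and Carpentier and Locatelli [5] gave adaptive bounds that match up to constants. Komiyama, Tsuchiya and Honda [6] expressed minimax exponents as limits of batched games, which are generally intractable. We share their game viewpoint and solve the games arising here explicitly. Recent work compares adaptive policies with the best static allocation for each instance [7, 8], and [8] reports an exact value for that criterion. These results assume a constant baseline.

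**Common shifts:** Kim [9] and Zierahn et al. [10] allow an unannounced common shift at every step. They study fixed confidence, up to logarithmic or constant factors, and the bounds in [10] grow with the range of the shifts. Our shifts are announced but unbounded. As far as we know, no optimal exponent was known for the model of [1].

**Controlled sensing:** SC is a fixed-length test of $K$ hypotheses with controlled observations, for which Nitinawarat, Atia and Veeravalli [11] give general bounds. Games in which an adversary keeps two hypotheses alive go back to Berlekamp's work on coding with feedback [12].

**Block designs and games:** The information matrix below is the usual Laplacian of a block design [13]. Lemma 3 uses Blackwell's approachability argument [14]. Lemma 4 is a form of extremal aiming [15], using quadratic regularisation as in [16].

### 2.3 Effect of Environment Change on Every Policy

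An environment of length $m$, in which the arms are pulled in proportions $w$, has *information matrix* $L=mC(w)$. Thus $\|x\|_L^2$ is the sum of squared deviations of the $m$ pulled coordinates of $x$ from their mean. Define

$$\tilde m=4\lfloor m/2\rfloor\lceil m/2\rceil/m .$$

Alternating between arms $i$ and $k$ gives $L=\tilde m\,C(u_{\{i,k\}})$. Every allocation satisfies

$$\operatorname{tr}L\le m-1,\qquad\|e_i-e_k\|_L^2\le\tilde m.\tag{2}$$

The first bound holds because $|w|^2\ge1/m$. The second holds because a convex function on $[-1,1]^m$ is maximised at a vertex.

A *reference strategy* chooses a probability vector $q^j$ before each environment $j$. It may use the pattern, the agent's random seed and the earlier allocations. It charges hypothesis $i$ the cost $c_i=\sum_j\|e_i-q^j\|^2_{L_j}$.

**Lemma 1.** *If a reference strategy ensures that the final costs against a policy satisfy $c_{(2)}\le E$, then*

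$$\sum_i\mathrm{PICS}_T(e_i)\ge\tfrac12\exp\Big(-\tfrac{E+1}2-\sqrt{2KT}\Big).$$

In particular, $c_{(2)}\le gN+o(T)$ implies that the rate is at most $g$.

## 3 Linear Regression for the Selection Policy

### 3.1 Batchwise OLS Costs

Divide time into $B=\lfloor T/\ell\rfloor$ batches of $\ell=\lfloor\sqrt T\rfloor$ steps, and ignore the remainder. Let $N_b$ be $\ell$ minus the number of environments that meet batch $b$. Then $N_b\ge\ell/2-1$ and $\sum_bN_b=N-O(\sqrt T)$.

Within a batch, the allocation will not depend on that batch's rewards. We fit OLS to the batch alone, with one intercept for each environment that meets it. Let $\hat\mu^b$ be any solution, and let $L_b$ be the sum of the information matrices of these environments, restricted to the batch. Starting from $c^0=0$, set

$$\delta_i^b=\inf_{\nu\in\Theta_i}\|\hat\mu^b-\nu\|_{L_b}^2,\qquad c^b=c^{b-1}+\delta^b.\tag{3}$$

The selection policy recommends $\arg\min_ic_i^B$.

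Whatever the rewards are, each probability vector $p$ satisfies $p\cdot\delta^b\ge\mathcal I(p,L_b)$, where

$$\mathcal I(p,L)=\inf_{q\in\mathbb R^K,\ \nu^i\in\Theta_i}\ \sum_ip_i\|\nu^i-q\|_L^2 .$$

As a function of $L\succeq0$, this is monotone, positively homogeneous and superadditive. By (1), $\mathcal I_{\rm SC}(p,L)=\operatorname{tr}(LC(p))$.

**Lemma 2.** *(a) If $|S|\ge2$ and $p_i>0$ on $S$, then $\mathcal I_{\rm IZ}(p,C(u_S))\ge(|S|-1)\big/\sum_{i\in S}p_i^{-1}$.*

*(b) If $K=3$ and $\max_ip_i\le1/2$, then $\mathcal I_{\rm IZ}(p,C(p))\ge\operatorname{tr}(C(p)^2)$.*

### 3.2 Designs for Environments of Unknown Length

A stationary experiment with $n$ samples in proportions $w$ has information $nC(w)$ about differences between arms. The next lemma reproduces this at a cost of one sample per change.

**Lemma 3.** *For every probability vector $w$, a deterministic rule that sees only the announcements so far achieves*

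$$L_b\succeq(N_b-o(\ell))\,C(w).$$

*The error term is uniform over $w$ and over patterns.*

We call this rule *design $w$*. Applied to the whole budget, it shows that $o(T)$ changes cost nothing, to first order, for any allocation with fixed proportions.

## 4 The Allocation Policy

An error requires the true best arm to have cost at least $c^B_{(2)}$. The allocation should therefore make the second smallest cost large. For $0<a\le1/2$, we use the potential and the set

$$U_a(c)=a\,c_{(1)}+(1-a)\,c_{(2)},$$

$$\Sigma_a=\{\text{probability vectors }p:\ \max_ip_i\le a,\text{ or }p_i=a\text{ for some }i\}.$$

**Lemma 4.** *Let $U:\mathbb R^K\to\mathbb R$ be nondecreasing in each coordinate, with $U(c+t\mathbf 1)=U(c)+t$. For $\lambda>0$, let $y$ attain*

$$U^\lambda(c)=\max_y\{U(y)-|y-c|^2/2\lambda\},$$

*and put $p(c)=(y-c)/\lambda$. Then $U^\lambda$ is nondecreasing, $U\le U^\lambda\le U+\lambda/2$, and $p(c)$ is a probability vector with*

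$$U^\lambda(c+\delta)\ge U^\lambda(c)+p(c)\cdot\delta-|\delta|^2/2\lambda\quad\text{for all }\delta.\tag{4}$$

*If $U=U_a$, then $p(c)\in\Sigma_a$. If $U(c)$ is the minimum of $q\cdot c$ over probability vectors with $\max_iq_i\le\beta$, where $\beta\ge1/K$, then $\max_ip_i(c)\le\beta$.*

**Algorithm 1.** The inputs are $a$ and a design for each $p\in\Sigma_a$. For $b=1,\dots,B$:

1. Compute $p^b=p(c^{b-1})$, using $U_a$ and $\lambda=T^{3/4}$.
2. Run the design assigned to $p^b$ throughout batch $b$.
3. Update the costs by (3).

Return $\arg\min_ic^B_i$.

By symmetry, the maximiser $y$ can be taken in the same order as $c$. On that cone $U_a$ is linear, so step 1 is a convex quadratic programme. So is step 3.

**Proposition 5.** *Let $0<g\le1$. Suppose that $\mathcal I(p^b,L_b)\ge gN_b-o(\ell)$, uniformly over batches and over $p^b\in\Sigma_a$. Then Algorithm 1 has rate at least $g$.*

## 5 Optimal Rates

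### 5.1 Short environments

Let the lengths be independent copies of a random variable $m\in\{2,\dots,K-1\}$, and put

$$\kappa=\frac{\mathbb E[\tilde m]}{\mathbb E[m-1]}\in(1,2].$$

This number measures the efficiency of concentrating an environment on two arms. We call the environments *short* if

$$\mathbb E\Big[\big(1-\tfrac1m\big)\min\big\{m,\ K-1-m-\tfrac3\kappa\big\}\Big]\ge0.\tag{5}$$

Condition (5) holds in each of the following cases:

- any distribution with $m\le K-4$;
- $m\equiv2$ with $K\ge5$, the *Worst-case* scenario of [1];
- $m$ uniform on $\{2,\dots,K-1\}$ with $K\ge10$, their *Cannot-sample-all-arms* scenario.

**Theorem 1.** *For short environments and almost every sequence of lengths,*

$$\gamma_{\rm SC}=\frac1{K-1}\Big(1-\frac1{\kappa(K-1)}\Big).$$

*If also $m\le\bar m$ and $\kappa(K-1)\ge K+2\bar m^2$, then*

$$\frac1{K-1}\Big(1-\frac1{\kappa(K-1)-2\bar m^2}\Big)\le\gamma_{\rm IZ}\le\gamma_{\rm SC}.$$

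The optimal policy for SC needs only $\kappa$, and it uses two designs. It either alternates between two arms, or leaves one arm out and pulls the others in decreasing order of $p^b$.

When $m\equiv2$, each environment is one Gaussian pairwise comparison. The optimal error in SC after $N$ comparisons is then

$$\exp\Big\{-(1+o(1))\,\frac{2K-3}{4(K-1)^2}\,\frac{N\Delta^2}{\sigma^2}\Big\}\qquad(K\ge5).$$

### 5.2 Rare changes

**Theorem 2.** *Let $K=3$.*

*1) If $J=o(T)$ and $m_{\max}=o(T)$, then $\gamma_{\rm IZ}=\gamma_{\rm SC}=125/576$.*

*2) If the environment never changes, then $\gamma_{\rm IZ}>125/576$.*

Under rare changes, the minimax PICS is therefore $\exp\{-(\frac{125}{1152}+o(1))T\Delta^2/\sigma^2\}$. Equal allocation has the constant $1/12$, so adaptivity gains exactly the factor $125/96$.

The proof also gives $\gamma_{\rm IZ}\le125/576+\sqrt{3/J}$ for $J$ environments of equal length. By part 2, some fixed number of announced shifts strictly lowers the optimal exponent. Hence no way of estimating and subtracting the shifts, including the Reduce-to-MAB strategy of [1], can preserve the exponent of every stationary policy. By Lemma 3, this loss is specific to adaptive sampling.

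### 5.3 Arbitrary patterns

**Theorem 3.** *For every $K\ge2$ and every sequence of patterns,*

$$\frac1{K+2}\le\gamma_{\rm IZ}\le\gamma_{\rm SC}\le\frac1{K-1}.$$

*A single policy attains the lower bound for all patterns. Every policy whose allocation ignores the rewards has rate at most $1/(2(K-1))$.*

Since rates are normalised by $T-J$, the pattern matters only through $J$, up to a factor $1+O(1/K)$. For every $K\ge5$ and every pattern, Algorithm 1 strictly beats round-robin, whichever selection policy round-robin uses. In the setting of Theorem 1, the gain in SC is a factor of at least $2-2/(\kappa(K-1))$.

## 6 Conclusion and Discussion

We have found exact fixed-budget exponents under both frequent and rare global shifts, with policies that attain them. To first order in $1/K$, every change costs one sample. With three arms, a bounded number of changes can cost a number of samples proportional to $T$.

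The results are asymptotic in $T$ and assume that $\Delta$ is known. Theorem 1 is exact for SC, but leaves a relative gap of order $K^{-2}$ for IZ. Theorem 2 separates the shifted and stationary problems without computing the stationary value. Closing these gaps, and finding the largest loss that rare shifts can cause over all families of instances, are natural next steps.

# Supplementary Materials

## A Proofs of the General Tools

**Proof of Lemma 1.** Draw the shifts independently from $\mathcal N(0,T)$. Let $P_i$ be the resulting law of the seed and the observations when $\mu=e_i$. Let $Q$ be their law when the vector of means in environment $j$ is $q^j$.

Under each law, the next reward is conditionally Gaussian, with a variance that does not depend on the law. The standardised difference $d_t$ between the conditional means under $Q$ and $P_i$ is predictable. Hence

$$\log\frac{dQ}{dP_i}=M_i+\frac12\sum_td_t^2,\qquad M_i=\sum_td_tZ_t,$$

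where the $Z_t$ are standard normal innovations under $Q$.

Consider environment $j$, of length $m$. Let $x\in[-1,1]^m$ list the pulled coordinates of $q^j-e_i$, and let $\bar x$ be their mean. The innovations correspond to the Cholesky factorisation of the covariance $I+T\mathbf 1\mathbf 1^\top$. So, over this environment,

$$\sum_td_t^2=x^\top(I+T\mathbf 1\mathbf 1^\top)^{-1}x=\|q^j-e_i\|^2_{L_j}+\frac{m\bar x^2}{1+mT}.$$

This is at most $m$, and its last term is at most $1/T$. Therefore $\log(dQ/dP_i)\le M_i+(c_i+1)/2$ and $\mathbb E_QM_i^2\le T$.

By Chebyshev's inequality, all $M_i$ are at most $\sqrt{2KT}$ with $Q$-probability at least $1/2$. Some arm other than the recommendation $\hat i$ always has cost at most $E$. The lemma follows from

$$\sum_i\mathrm{PICS}_T(e_i)\ge\sum_iP_i(\hat i\ne i)=\mathbb E_Q\sum_{i\ne\hat i}\frac{dP_i}{dQ}.\qquad\square$$

**Proof of Lemma 2.** (a) Let $k=|S|$. For $i\in S$, let $y_i=(e_i-u_S)\cdot(\nu^i-q)$. The terms in $q$ cancel in the sum, so $\sum_{i\in S}y_i\ge k-1$. By Cauchy–Schwarz,

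$$\|\nu^i-q\|^2_{C(u_S)}\ge\frac{y_i^2}{k-1},\qquad\sum_{i\in S}p_iy_i^2\ge\frac{(k-1)^2}{\sum_{i\in S}p_i^{-1}}.$$

(b) Write $C=C(p)$ and $\nu^i=e_i+t_i\mathbf 1-z^i$, with $z^i\ge0$ and $z^i_i=0$. For $k\ne i$,

$$(e_i-p)^\top Ce_k=-p_k(p_i+p_k-|p|^2)\le0,$$

because $p_i+p_k\ge1/2\ge|p|^2$. Therefore

$$\begin{aligned}\|\nu^i-q\|_C^2&\ge2(e_i-p)^\top C(\nu^i-q)-\|e_i-p\|_C^2\\&\ge2(e_i-p)^\top C(e_i-q)-\|e_i-p\|_C^2.\end{aligned}$$

Averaging with weights $p_i$ removes $q$ and gives $\operatorname{tr}(C^2)$. $\square$

**Proof of Lemma 3.** For planning purposes, cut each environment in the batch after every $M=\lceil\sqrt\ell\rceil$ steps. Cutting can only decrease the information matrix. The sum $N'$ of (length $-1$) over the resulting pieces satisfies $N'\ge N_b-\sqrt\ell$.

Let $\varepsilon=\ell^{-1/5}$ and $v=(1-\varepsilon)w+\varepsilon u_{[K]}$, and let $\Pi$ be the projection orthogonal to $\mathbf 1$. Concavity of the variance gives $C(v)\succeq(1-\varepsilon)C(w)+(\varepsilon/K)\Pi$.

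Maintain the deficit $D=\sum\big((m-1)C(v)-L\big)$, summed over the completed pieces, and let $D_+$ be its positive semidefinite part. At the start of a piece, put $x_i=D_+^{1/2}e_i$. Let $z$ and $R$ be the centre and radius of the smallest ball containing these points. Then $\operatorname{tr}(D_+C(v))\le R^2$.

The centre of a smallest enclosing ball lies in the convex hull of the points on its boundary. So, if $Y$ is the sum of $x_i-z$ over the pulls so far in the piece, we can pull an arm $i$ with

$$|x_i-z|=R,\qquad(x_i-z)\cdot Y\le0.$$

After any number $m$ of such pulls, $|Y|^2\le mR^2$. Thus, whenever the piece ends,

$$\operatorname{tr}(D_+L)=mR^2-|Y|^2/m\ge(m-1)R^2\ge(m-1)\operatorname{tr}(D_+C(v)).$$

The increment $W=(m-1)C(v)-L$ therefore has $\operatorname{tr}(D_+W)\le0$. It is a difference of two positive semidefinite matrices of trace at most $m-1$, so $\|W\|_F^2\le2(m-1)^2$. The norm of the positive part is the distance to the negative semidefinite cone. Hence

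$$\|(D+W)_+\|_F^2\le\|D_++W\|_F^2\le\|D_+\|_F^2+2(m-1)^2.$$

At the end of the batch, $\|D_+\|_F\le\sqrt{2M\ell}$ and $D\mathbf 1=0$. This gives

$$L_b\succeq N'C(v)-\sqrt{2M\ell}\,\Pi\succeq(1-\varepsilon)N'C(w)$$

for large $\ell$, since $\varepsilon N'$ has order $\ell^{4/5}$ and $\sqrt{2M\ell}$ has order $\ell^{3/4}$. $\square$

**Proof of Lemma 4.** The assumptions give $|U(y)-U(c)|\le|y-c|$. So the maximum exists, and $U\le U^\lambda\le U+\lambda/2$. Writing $y=c+x$ shows that $U^\lambda$ is nondecreasing. Using the same $y$ at $c+\delta$ gives (4).

With $p=p(c)$, optimality of $y$ gives

$$U(y+x)\le U(y)+p\cdot x+|x|^2/2\lambda\quad\text{for all }x.$$

Taking $x=te_i$ and $x=\pm t\mathbf 1$, with $t\downarrow0$, shows that $p$ is a probability vector.

Let $U=U_a$. If $y$ has a unique smallest coordinate $i$, then $x=\pm te_i$ gives $p_i=a$. Otherwise, $x=-te_i$ gives $p_i\le a$ at each smallest coordinate and $p_i=0$ at the others. For the last assertion, use $U(y-te_i)\ge U(y)-\beta t$. $\square$

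**Proof of Proposition 5.** Fix $\mu\in\Theta_{i^*}$. Put $X_b=\|\hat\mu^b-\mu\|^2_{L_b}$ and $X=\sum_bX_b$. Given the earlier batches, $X_b$ is chi-squared with at most $K$ degrees of freedom, whatever the shifts are. Chernoff's bound with parameter $(1-1/T)/2$ gives

$$\mathbb P(X\ge x)\le e^{-x/2+o(T)}\qquad(0\le x\le T).\tag{6}$$

Suppose that $X\le T$. At most $T^{7/16}$ batches have $X_b>T^{9/16}$. In these batches $U_a^\lambda$ does not decrease, since $\delta^b\ge0$. In every other batch,

$$\delta_i^b\le2X_b+2\|\mu-e_i\|^2_{L_b}=O(T^{9/16}).$$

The quadratic terms in (4) from these batches sum to $O(T^{7/8})$. Consequently,

$$c^B_{(2)}\ge U_a(c^B)\ge U_a(c^0)+\sum_b\min\{\ell,\ p^b\cdot\delta^b\}-O(T^{15/16}).\tag{7}$$

The right side is at least $gN-o(T)$. An error implies $X\ge c^B_{i^*}\ge c^B_{(2)}$. So an error requires $X\ge gN-o(T)$, and (6) completes the proof. $\square$

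**Restoring $\sigma$.** Keep $\Delta=1$ and leave all costs unchanged. In Lemma 1, draw the shifts from $\mathcal N(0,\sigma^2T)$. The exponent in its conclusion becomes $-(E+1)/2\sigma^2-\sqrt{2KT}/\sigma$. In (6), and in its later use in Section C, $x/2$ becomes $x/2\sigma^2$. All other arguments are deterministic in the rewards, so every rate is unchanged.

**A bound for reference strategies.** Let $U$ be as in Lemma 4, with $U(0)=0$, and take $\lambda=\sqrt{KTm_{\max}}$. Consider the reference strategy $q^j=p(-c)$, where $c$ is the current vector of costs.

In environment $j$, each cost increases by at most $m_j$. By (1), the $q^j$-weighted increase is $\operatorname{tr}(L_jC(q^j))$. Summing (4) shows that, after each environment $j$,

$$-U(-c)\le\sum_{l\le j}\operatorname{tr}(L_lC(q^l))+\sqrt{KTm_{\max}}.\tag{8}$$

## B Proof of Theorem 1

Put

$$n=K-1,\qquad a=\frac1{\kappa n},\qquad\beta=\frac{1-a}n=\kappa a(1-a).$$

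For $2\le m\le n$ we have $\tilde m/(m-1)\ge(m+1)/m\ge K/n$. Hence $a\le1/K\le\beta$. We must show that $\gamma_{\rm SC}=\beta$.

**Upper bound.** Let $N^j=\sum_{l\le j}(m_l-1)$ and $S^j=\sum_{l>j}\tilde m_l$. By the strong law of large numbers, $S^j=\kappa(N-N^j)+o(T)$, uniformly in $j\le J$.

Begin with the reference strategy in (8), taking $U(c)$ to be the minimum of $q\cdot c$ over probability vectors with $\max_iq_i\le\beta$. By Lemma 4 and (2),

$$\operatorname{tr}(L_jC(q^j))\le\sum_iq^j_i(L_j)_{ii}\le\beta(m_j-1).$$

Every permutation of $(a,\beta,\dots,\beta)$ is feasible in the definition of $U$. So (8) gives

$$U_a(c)\le-U(-c)\le\beta N^j+o(T).$$

Switch strategy after the first environment $j$ at which $c_{(2)}-c_{(1)}\ge(1-2a)S^j$. The inequality fails at $j=0$ and holds at $j=J$. The lengths are bounded, so the overshoot is $O(1)$.

Let $i$ and $k$ have the smallest and second smallest costs at the switch, and use $q=ae_i+(1-a)e_k$ from then on. By (2), their final costs are at most

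$$c_{(1)}+(1-a)^2S^j\qquad\text{and}\qquad c_{(2)}+a^2S^j .$$

These two numbers differ by $O(1)$. Their average with weights $a$ and $1-a$ is

$$U_a(c)+a(1-a)S^j\le\beta N+o(T).$$

Both are therefore at most $\beta N+o(T)$, and Lemma 1 gives $\gamma_{\rm SC}\le\beta$.

**Reduction to one environment.** Each design below is a fixed sequence of arms, restarted at every announcement. Let $L^{(m)}$ be the information matrix of its first $m$ pulls.

Almost surely, every batch contains $\ell\,\mathbb P(m=r)/\mathbb E[m]+o(\ell)$ complete environments of each length $r$, uniformly over batches. This follows from Hoeffding's inequality, applied to all runs of at least $\ell/K-2$ consecutive environments among the first $T$, and the Borel–Cantelli lemma. Also, $0\le\mathcal I(p,L^{(m)})\le m$.

By superadditivity and Proposition 5, rate $\beta$ is attained if each $p\in\Sigma_a$ has a sequence with

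$$\mathbb E\,\mathcal I(p,L^{(m)})\ge\beta\,\mathbb E[m-1].\tag{9}$$

Since $a\le1/K$, some coordinate of $p$ equals $a$. Call that arm $0$. Label the others $1,\dots,n$ so that their weights are $x_1\ge\dots\ge x_n$. These weights have mean $\beta$.

**Lower bound for SC when $x_1\ge3a$.** Alternate between arms $0$ and $1$. Then

$$\mathcal I_{\rm SC}(p,L^{(m)})=\tfrac{\tilde m}4\big(x_1+a-(x_1-a)^2\big).$$

This is concave in $x_1$, and equals $\tilde ma(1-a)$ at both $x_1=3a$ and $x_1=1-a$. As $x_1\le1-a$, (9) follows.

**Lower bound for SC when $x_1<3a$.** Pull arms $1,2,\dots$ in order. Then

$$\mathcal I_{\rm SC}(p,L^{(m)})=\frac{m-1}m\sum_{i\le m}x_i-\|x\|^2_{L^{(m)}}.$$

Write $x=x_n\mathbf 1+\sum_{k<n}\theta_k\mathbf 1_{[k]}$, where $\theta_k=x_k-x_{k+1}\ge0$ and $\sum_k\theta_k\le3a$. By convexity,

$$\|x\|^2_{L^{(m)}}\le3a\sum_k\theta_k\|\mathbf 1_{[k]}\|^2_{L^{(m)}}=3a\sum_k\theta_k\frac{k(m-k)_+}m.$$

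Thus $\mathcal I_{\rm SC}(p,L^{(m)})-\beta(m-1)\ge\sum_k\theta_kA_{km}$, where

$$A_{km}=\begin{cases}\dfrac{(m-1)(n-k)}n,&k\ge m,\\[2mm]\dfrac{m-1}m\,\dfrac kn\Big(n-m-\dfrac3\kappa\,\dfrac{m-k}{m-1}\Big),&k<m.\end{cases}$$

In the first case use $k\le n-1$. In the second use $\frac{m-k}{m-1}\le\frac{n-k}{n-1}\le1$ and $n\ge m$. Both cases give

$$A_{km}\ge\frac{k(n-k)}{n(n-1)}\Big(1-\frac1m\Big)\min\Big\{m,\ n-m-\frac3\kappa\Big\}.$$

By (5), $\mathbb E A_{km}\ge0$ for every $k$. This proves (9), so $\gamma_{\rm SC}=\beta$.

**Lower bound for IZ.** Redefine $a=1/(\kappa n-2\bar m^2)$ and $\beta=(1-a)/n$. The hypothesis gives $a\le1/K$, so it again suffices to prove (9).

If $x_1\ge1/(2\bar m^2)$, alternate between arms $0$ and $1$. Lemma 2(a) gives

$$\mathcal I_{\rm IZ}(p,L^{(m)})\ge\frac{\tilde m}{a^{-1}+x_1^{-1}}\ge\frac{\tilde m}{\kappa n},$$

which implies (9).

Otherwise, pull arms $1,2,\dots$ in order. Let $t=x_m$ and $u=\sum_{i\le m}(x_i-t)$, so that $\beta\le t+u/n$. Since $m^2x_1<1/2\le1-a$,

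$$(n-m)t\ge1-a-mx_1>(m-1)^2x_1\ge(m-1)u .$$

In particular $t>0$. By Lemma 2(a) and convexity of the reciprocal,

$$\frac{\mathcal I_{\rm IZ}(p,L^{(m)})}{m-1}\ge\frac m{\sum_{i\le m}x_i^{-1}}\ge\frac m{\frac{m-1}t+\frac1{t+u}}=t+\frac{tu}{mt+(m-1)u}\ge t+\frac un\ge\beta.\qquad\square$$

**The examples after (5).** The first follows from $3/\kappa\le3$, and the second from $\kappa=2$. For the third, replace $3/\kappa$ by $3$ and sum over $m$. When $K=10$, the sum is

$$1+2+\tfrac32+\tfrac45-\tfrac67-\tfrac74-\tfrac83>0.$$

When $K\ge11$, the terms with $m\le5$ total more than $6$, and the negative terms total more than $-6$.

## C Proof of Theorem 2

Put $h=125/576$.

### C.1 Attaining $h$ under shifts

Take $a=5/12$, and let $p\in\Sigma_a$.

If $\max_ip_i>1/2$, another coordinate equals $a$. Use design $u_S$ on these two arms. Lemma 2(a) gives

$$\mathcal I_{\rm IZ}(p,C(u_S))\ge\frac1{2+12/5}=\frac5{22}>h.$$

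Otherwise, every $p_i$ lies in $[1/12,1/2]$, and we use design $p$. Let $\rho=\sum_{i<k}p_ip_k$. The matrix $C(p)$ has trace $2\rho$, and each of its principal $2\times2$ minors equals $p_1p_2p_3$. Hence

$$\operatorname{tr}(C(p)^2)=4\rho^2-6p_1p_2p_3=h+4\Big(\rho-\frac5{16}\Big)^2+6\prod_i\Big(\frac5{12}-p_i\Big).\tag{10}$$

The product is nonnegative on $\Sigma_{5/12}$. So Lemma 2(b) gives $\mathcal I_{\rm IZ}(p,C(p))\ge h$.

Lemma 3 and Proposition 5 now give $\gamma_{\rm IZ}\ge h$ for every pattern. For later use, note that (10) equals $h$ on $\Sigma_{5/12}$ only at the permutations of

$$p^*=(5/12,\ 5/12,\ 1/6).$$

### C.2 The upper bound under shifts

Apply (8) with $U=U_{1/6}$. For three arms,

$$-U_{1/6}(-c)=\tfrac56c_{(2)}+\tfrac16c_{(3)}\ge c_{(2)}.$$

Every $q\in\Sigma_{1/6}$ has a coordinate equal to $1/6$. We claim that such a $q$ satisfies $\operatorname{tr}(C(w)C(q))\le h$ for all probability vectors $w$. Then $c_{(2)}\le hT+\sqrt{3Tm_{\max}}$, and Lemma 1 completes part 1.

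By (1), $\operatorname{tr}(C(w)C(q))\le\max_i\|e_i-z\|^2_{C(q)}$ for any $z$. After relabelling, write $q=(\frac5{12}+u,\frac5{12}-u,\frac16)$ with $0\le u\le\frac5{12}$. In the seminorm given by $C(q)$, the triangle $e_1,e_2,e_3$ has squared sides

$$d_{12}^2=\tfrac56-4u^2,\qquad d_{13}^2=\tfrac{25}{48}+\tfrac u2-u^2,\qquad d_{23}^2=\tfrac{25}{48}-\tfrac u2-u^2 .$$

If $u\ge1/3$, take $z=(e_1+e_3)/2$. The squared distances from $z$ are $d_{13}^2/4\le7/48$ and $\frac94q_2(1-q_2)\le3/16$. Both are below $h$.

If $u<1/3$, take $z$ to be the circumcentre. The Gram determinant of $e_1-e_3$ and $e_2-e_3$ is $9q_1q_2q_3$. With $t=u^2\le1/9$, the squared circumradius is therefore

$$\frac{d_{12}^2d_{13}^2d_{23}^2}{36q_1q_2q_3}=h\,\frac{(1-4.8t)(1-4.7616t+3.6864t^2)}{1-5.76t},$$

where the decimals are exact. For $t\le1/9$, the numerator is at most $(1-4.8t)(1-4t)\le1-5.76t$. This proves the claim.

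### C.3 A strictly better stationary policy

Without shifts, the agent can finish by sampling single arms against the baseline it has already learnt. We first show that this always gives a strict gain.

For a triple $\nu=(\nu^1,\nu^2,\nu^3)$ with each $\nu^i$ in the IZ set $\Theta_i$, define

$$V_\nu(p)=\max_k\operatorname{Var}_{I\sim p}(\nu_k^I).$$

**Lemma 6.** *There is $h_1\in(h,1)$ such that, for every triple $\nu$, some $a\in\{3/8,5/12\}$ satisfies $\min_{p\in\Sigma_a}V_\nu(p)\ge h_1$.*

*Proof.* For any probability vector $w$,

$$V_\nu(p)\ge\sum_kw_k\operatorname{Var}_{I\sim p}(\nu^I_k)\ge\mathcal I_{\rm IZ}(p,C(w)).$$

By C.1, $V_\nu>h$ on $\Sigma_{5/12}$ unless $V_\nu=h$ at a permutation of $p^*$. Suppose, after relabelling, that $V_\nu(p^*)=h$.

Then $\nu$ minimises $\sum_kp^*_k\operatorname{Var}_{I\sim p^*}(\nu_k^I)$ over the convex set of triples. This function is a positive definite quadratic form in the differences $(\nu^1-\nu^3,\nu^2-\nu^3)$, so all minimisers have the same differences.

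One minimiser is $(e_1,\ e_2,\ e_3+\frac14\mathbf 1)$. As $I$ ranges over $1,2,3$, its three arms take the values

$$(1,0,\tfrac14),\qquad(0,1,\tfrac14),\qquad(0,0,\tfrac54),$$

and each has variance $h$ under $p^*$. Since $V_\nu$ depends only on the differences, we may take $\nu$ to be this triple.

Now let $p\in\Sigma_{3/8}$, so that $p_3\le5/8$. If $p_3>1/6$, the third arm has variance $\frac{25}{16}p_3(1-p_3)>h$. If $p_3\le1/6$, then $p_1$ or $p_2$ equals $3/8$, and by symmetry we take $p_1=3/8$. The variance of the second arm is then concave in $p_3$. It equals $135/576$ at $p_3=0$ and $126/576$ at $p_3=1/6$, so it exceeds $h$.

The sets $\Sigma_a$ are compact. We have therefore shown that $\max_a\min_{\Sigma_a}V_\nu>h$ for every triple. This quantity is continuous in the differences, which range over a closed polyhedron.

It remains to handle large differences. Suppose some coordinate of some $\nu^i-\nu^k$ exceeds $3$ in absolute value, and let $p\in\Sigma_{5/12}$. If $\max_ip_i>1/2$, then $V_\nu(p)\ge5/22$. Otherwise all $p_i\ge1/12$, and $V_\nu(p)\ge9/24$. The remaining differences form a compact set, which gives a uniform $h_1$. $\square$

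**The policy.** Fix a small $\varepsilon>0$, put $\theta=30\varepsilon$, and consider the budget $T+\lfloor\varepsilon T\rfloor$. The single constant shift is absorbed into $\mu$.

Run the policy of C.1 for $T$ steps. If at least half of its batches use a two-arm design, return its recommendation.

Otherwise, every arm has at least $T/30$ pulls when $T$ is large. Indeed, in a batch that uses design $p$, arm $k$ is pulled at least $(L_b)_{kk}\ge(\frac{11}{144}-o(1))\ell$ times.

Let $n_{bk}$ and $\bar r_{bk}$ be the number of pulls and the sample mean of arm $k$ in batch $b$. Omitting terms with $n_{bk}=0$, put

$$F(x)=\sum_{b,k}n_{bk}(\bar r_{bk}-x_k)^2 .$$

Let $\nu^i$ minimise $F$ over $\Theta_i$, and choose $a$ for this triple by Lemma 6. Reset the cost of hypothesis $i$ to $F(\nu^i)$. Then run $\lfloor\varepsilon T/\ell\rfloor$ further batches as follows.

1. Compute $p$ from the current costs, using $U_a$ and $\lambda=T^{3/4}$.
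2. Pull an arm $k$ that attains $V_\nu(p)$ for the whole batch, and let $\bar r$ be the sample mean.
3. Add $\ell(\bar r-\nu^i_k)^2/(1+\theta)$ to the cost of each hypothesis $i$.

Recommend the arm with the smallest cost. Let $G(x)$ be the sum of $\ell(\bar r-x_k)^2$ over these further batches, with $G=0$ if the policy returned early.

**Analysis.** Fix $\mu\in\Theta_{i^*}$, and put $X'=F(\mu)+G(\mu)$. This is a sum of conditionally chi-squared variables with $O(\sqrt T)$ degrees of freedom in total, so it satisfies (6).

With a single environment,

$$\|\hat\mu^b-x\|^2_{L_b}=\min_s\sum_kn_{bk}(\bar r_{bk}-x_k-s)^2 .$$

Hence $X\le X'$, and resetting the costs does not decrease them.

We next check that the final cost of $i^*$ is at most $X'$. This is clear on the early branch. On the other branch, optimality of $\nu^{i^*}$ over a convex set gives

$$F(\mu)\ge F(\nu^{i^*})+\tfrac T{30}|\mu-\nu^{i^*}|^2 .$$

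The inequality $(x+y)^2\le(1+\theta)(x^2+y^2/\theta)$ gives

$$\frac{G(\nu^{i^*})}{1+\theta}\le G(\mu)+\tfrac T{30}|\mu-\nu^{i^*}|^2 .$$

Adding these proves the assertion. An error therefore implies that $X'$ is at least the second smallest final cost.

Suppose that $X'\le T$. On the early branch, (7) shows that the second smallest cost is at least $\frac12(h+\frac5{22})T-o(T)$.

On the other branch, the second stage starts with $U_a\ge U_{5/12}\ge hT-o(T)$, because $a\le5/12$. Each of its batches has $p\cdot\delta\ge\ell h_1/(1+\theta)$. The vectors $\nu^i$ are bounded, since

$$\sqrt{T/30}\,|\nu^i-\mu|\le\sqrt{F(e_i)}+\sqrt{F(\mu)}=O(\sqrt T).$$

Each increment is thus at most $2\ell(\bar r-\mu_k)^2+O(\ell)$, and the derivation of (7) applies to the second stage.

Combining the branches, an error requires

$$X'\ge\min\Big\{\frac12\Big(h+\frac5{22}\Big),\ h+\frac{\varepsilon h_1}{1+30\varepsilon}\Big\}\,T-o(T).$$

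For small $\varepsilon$, both terms in the minimum exceed $(1+\varepsilon)h$, by a margin that does not depend on $\mu$. By (6), the rate exceeds $h$. $\square$

## D Proof of Theorem 3

**Upper bounds.** Take $q^j=u_{[K]}$ throughout. By (2), $\sum_ic_i=\sum_j\operatorname{tr}L_j\le N$. Hence $c_{(2)}\le N/(K-1)$, and Lemma 1 applies.

If the allocation ignores the rewards, then $L=\sum_jL_j$ is determined by the pattern and the seed. Since

$$\sum_{i<k}\|e_i-e_k\|_L^2=K\operatorname{tr}L\le KN,$$

some pair has $\|e_i-e_k\|^2_L\le2N/(K-1)$. The reference strategy $q^j=(e_i+e_k)/2$ then gives $c_{(2)}\le N/(2(K-1))$.

**Lower bound.** Take $a=2/(K+2)$. By Lemma 2(a), Lemma 3 and Proposition 5, it suffices to find, for each $p\in\Sigma_a$, a set $S$ with $|S|\ge2$ and

$$\sum_{i\in S}p_i^{-1}\le(K+2)(|S|-1).$$

If $\max_ip_i>a$, then two coordinates are at least $a$, and they form such a set.

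Otherwise, put $x_i=(K+2)p_i\le2$ and $S=\{i:x_i>1\}$. Then

$$\sum_{i\in S}\Big(1-\frac1{x_i}\Big)\ge\frac12\sum_{i\in S}(x_i-1)\ge\frac12\sum_{i=1}^K(x_i-1)=1 .$$

This gives both $|S|\ge2$ and the required inequality. $\square$
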